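# The exact worst-case angular error of local consistency for planar direction constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Isli's Spatial Constraint Satisfaction Problems (SCSPs), a constraint confines one point of the plane to a union of cones rooted at another. Constraint propagation may accept an SCSP that has no solution. We ask by what angle the cones must then be widened for a solution to appear. We determine the worst case for every language of planar direction relations in which some relation excludes equality. It is given by a min-max formula, and it is the same for path consistency as for $k$-consistency with any $k\ge3$. Guaranteeing a smaller angle requires $k$ to be linear in the number of variables. The angle is $0^\circ$ for Frank's projection-based calculus, $45^\circ$ for his eight-sector cone-shaped calculus, $90^\circ-180^\circ/m$ for $2m$ equal sectors ($m\ge2$), and $90^\circ$ for unrestricted SCSPs. For the sector calculi, we also construct path-consistent scenarios whose errors approach these values.

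**Keywords:** Constraint satisfaction, Spatial reasoning, Cardinal directions, Local consistency, Approximation, Ramsey theory

## 1 Introduction

Knowledge about directions is seldom exact. A reasoning system that accepts an impossible description may therefore still be useful, provided that some map comes close to the description. Completeness of an inference procedure does not capture this: a procedure that misses by one degree and a procedure that mistakes north for east are both incomplete.

Isli [9] introduced a language in which the difference can be measured. His SCSPs are modelled on temporal constraint networks [6]. They allow cones with arbitrary angles, and so contain both of Frank's calculi of cardinal directions [8]. Isli solves them by a search that filters with path consistency and calls the Simplex algorithm at the leaves. Since the angles are numbers, one can ask what is lost by trusting the filter. *If propagation accepts a network, by how many degrees can the best drawing of the network be wrong?*

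Earlier work on these calculi concerns exact solutions. Ligozat [12] showed that path consistency decides a large fragment of the projection-based calculus. For the Star calculi of Renz and Mitra [15], in which the plane is cut by $m$ concurrent lines, it does not decide even atomic networks when $m\ge3$ (see also [14]). Such counterexamples do not give the worst-case error. They also leave room for the hope that the error tends to zero as the sectors get narrower, or as the level of consistency grows.

We show that neither hope is justified. Let $\Gamma$ be a language, closed under converse, in which some relation excludes equality. Choose an open half-plane, and then a direction as close as possible to all the relations of $\Gamma$ that meet it. Let $\omega(\Gamma)$ be the best angle obtainable in this way. We prove the following.

1. A network accepted by path consistency can be drawn, almost on a straight line, with error at most $\omega(\Gamma)$ plus an arbitrarily small amount (Theorem 1).
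2. No smaller error is guaranteed by $k$-consistency, for fixed $k$ or for $k$ sublinear in the number of variables (Theorem 2).
3. For $2m$ equal sectors, $m\ge2$, the value is $90^\circ-180^\circ/m$, which *increases* with the granularity (Theorem 3).
4. For path consistency in sector calculi, the worst case is already approached by explicit scenarios, in which every pair of variables is assigned a single sector (Theorem 4).

The first two results resemble the collapse of the bounded width hierarchy over finite domains [2]. Here, however, the levels agree on a numerical guarantee, including for languages that none of them decides.

We use several known ideas. The upper bound rests on topological sorting, as for the point algebra [16]; one-dimensional projections of direction constraints are also used in computer vision [17]. Sparse random instances that deceive local reasoning go back to Chvátal and Szemerédi [4]. We follow their use by Atserias and Dalmau [1] and by Ciardo and Živný [5] for promise problems over finite domains, with Helly's theorem taking the place of finiteness. The passage from a sparse network to a dense one is a sparse incomparability argument. The closest version we know is that of Kun and Nešetřil [11], for order relations on distinct elements, whereas our networks must also keep many points on a common line. Finally, we use a Ramsey theorem of Fishburn and Graham [7].

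## 2 Constraint satisfaction problems over directions

A *relation* is a nonempty set $R\subseteq\mathbb R^2$ closed under multiplication by positive reals. It is *strict* if $0\notin R$. A *ray* is the set of positive multiples of a nonzero vector. The converse of $R$ is $-R$, and the composition of $R$ and $S$ is $R+S$. Every nonempty SCSP relation, basic or disjunctive, is a relation in this sense.

A *language* $\Gamma$ is a finite or infinite set of relations that is closed under converse and contains a strict relation. The first condition is only a convenience. Without the second, every network would be solved by putting all its variables at one point.

A *network* over $\Gamma$ has finitely many variables and finitely many constraints $R(x,y)$ with $R\in\Gamma$. A pair may carry several constraints or none. An *instantiation* $p$ maps the variables to the plane, and satisfies $R(x,y)$ if $p(x)-p(y)\in R$.

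We write $[n]=\{1,\dots,n\}$ and $H_u=\{v:\langle u,v\rangle>0\}$.

### 2.1 Path consistency

A network *survives path consistency* if there are nonempty sets $B_{xy}\subseteq\mathbb R^2$ such that, for all variables $x,y,z$,
$$B_{xx}=\{0\},\qquad B_{yx}=-B_{xy},\qquad B_{xz}\subseteq B_{xy}+B_{yz},$$
and $B_{xy}\subseteq R$ for each constraint $R(x,y)$. For an SCSP, this means that the usual propagation algorithm produces no empty label.

### 2.2 Higher levels of consistency

Following [10], a network *survives $k$-consistency* if there is a nonempty family $\mathcal F$ of partial instantiations, each defined on at most $k$ variables, such that:

1. each member satisfies all constraints within its domain;
2. restrictions of members are members; and
3. a member defined on fewer than $k$ variables extends, within $\mathcal F$, to any further variable.

This is the condition under which enforcing strong $k$-consistency finds no contradiction. For $k\ge3$ it implies survival of path consistency: take for $B_{xy}$ the set of all differences $f(x)-f(y)$ with $f\in\mathcal F$.

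## 3 The angular error of locally consistent networks

**Definition 1 (error).** If $v\ne0$ and $R\ne\{0\}$, the *deviation* $\operatorname{dev}(v,R)$ is the infimum of the angles between $v$ and the nonzero vectors of $R$. In the remaining cases it is $0$ if $v\in R$, and $\infty$ otherwise. The *error* of an instantiation $p$ is the maximum of $\operatorname{dev}(p(x)-p(y),R)$ over the constraints $R(x,y)$. The error $\operatorname{err}(P)$ of a network $P$ is the infimum of the errors of its instantiations.

**Definition 2 (collinear error).** The *collinear error* of a language is
$$\omega(\Gamma)=\inf_{|u|=|w|=1}\ \sup\{\operatorname{dev}(w,R):R\in\Gamma,\ R\cap H_u\ne\emptyset\},$$
where $\sup\emptyset=0$.

Taking $w=u$ shows that $\omega(\Gamma)\le\pi/2$. Section 3.1 proves that $\omega(\Gamma)$ bounds the error of path consistency. Sections 3.2–3.6 prove the matching lower bound, and Sections 3.7 and 3.8 treat the sector calculi.

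### 3.1 Drawing a path-consistent network

Let $P$ survive path consistency, with sets $B_{xy}$. For a unit vector $v$, write $y\preceq_v x$ if $\langle v,t\rangle\ge0$ for all $t\in B_{xy}$. This is a preorder. Number its equivalence classes along a linear extension, and let $r_v(x)$ be the number of the class of $x$. Then:

- if $r_v(x)=r_v(y)$, the set $B_{xy}$ is orthogonal to $v$;
- if $r_v(x)>r_v(y)$, then $x\not\preceq_v y$, so $B_{xy}$ meets $H_v$.

Fix unit vectors $u,w$, let $d$ be a unit vector orthogonal to $u$, and put
$$p(x)=K\,r_u(x)\,w+r_d(x)\,d .$$
Consider a constraint $R(x,y)$. After passing to its converse if necessary, one of three cases holds.

1. $r_u(x)>r_u(y)$. Then $R$ meets $H_u$, and the direction of $p(x)-p(y)$ tends to $w$ as $K\to\infty$.
2. $r_u(x)=r_u(y)$ and $r_d(x)>r_d(y)$. Then $B_{xy}$ contains a positive multiple of $d$, so $p$ satisfies the constraint.
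3. Both ranks agree. Then $B_{xy}=\{0\}$, so again $p$ satisfies the constraint.

Letting $K\to\infty$ and taking the infimum over $u$ and $w$ proves the upper bound.

**Theorem 1.** *If a network $P$ over a language $\Gamma$ survives path consistency, then $\operatorname{err}(P)\le\omega(\Gamma)$.*

### 3.2 A sparse network of rays

Fix distinct lines $\ell_1,\dots,\ell_m$ through the origin, $m\ge2$, with unit normals $u_1,\dots,u_m$. Until the end of Section 3.5, a ray means one of the $2m$ rays on these lines. Its *sign vector* $\sigma(\rho)\in\{-1,0,1\}^m$ lists the signs of the forms $\langle u_i,\cdot\rangle$ on $\rho$. If $\rho\subset\ell_j$, the only zero is in place $j$.

The construction has two parameters, a positive integer $N$ and a real $\eta>0$, which are chosen later. Put $L=4N+2$, and let $n$ be a large multiple of $N$.

We use a set $X$ of variables, each carrying a tuple $(x_1,\dots,x_m)\in[n]^m$. Split $[n]$ into $N$ equal consecutive *blocks*, and let $b(x)\in[N]^m$ list the blocks containing the coordinates of $x$. For a ray $\rho\subset\ell_j$, there is an *arc* $x\to_\rho y$ when
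$$x_j=y_j\qquad\text{and}\qquad \operatorname{sign}(b(y)-b(x))=\sigma(\rho).$$
Each $\to_\rho$ is a strict partial order, and its reverse is $\to_{-\rho}$. The *ray network* has the constraint $\rho(y,x)$ for each arc $x\to_\rho y$.

A *carrier* is a pair $(j,a)\in[m]\times[n]$. It stands for a line parallel to $\ell_j$. The bipartite graph $G$ joins each variable $x$ to its $m$ carriers $(j,x_j)$. A *box* is a product $D=V_1\times\dots\times V_m$ of arbitrary subsets of $[n]$, and its volume is $\operatorname{vol}D=|D|/n^m$.

We want $X$ to be evenly spread and $G$ to be locally sparse. Take $Cn$ variables with independent uniform tuples, where $C=\lceil2m/\eta^2\rceil$.

*Boxes.* By Hoeffding's inequality, the proportion of variables in a given box differs from its volume by more than $\eta/2$ with probability at most $2e^{-mn}$. There are at most $2^{mn}$ boxes. So with probability tending to $1$, this happens for none of them.

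*Cycles.* Any $h$ specified edges are all present in $G$ with probability at most $n^{-h}$. As $G$ has $(C+m)n$ vertices, the expected number of cycles of length at most $L$ is bounded. With probability tending to $1$ there are at most $\sqrt n$ such cycles.

*Small dense sets.* Put $\beta=1/(8L)$. For $s\le n/3$ and $h=\lceil(1+\beta)s\rceil$, the probability that some $s$ vertices span at least $h$ edges is at most
$$\binom{(C+m)n}{s}\binom{s^2}{h}n^{-h}\le\left(\frac{e(C+m)n}{s}\right)^s\left(\frac{es}{n}\right)^{(1+\beta)s}\le\left(e^3(C+m)(s/n)^\beta\right)^s .$$
Choose $\gamma\in(0,1/3]$ with $e^3(C+m)\gamma^\beta\le1/4$. The sum of these bounds over $1\le s\le\gamma n$ is at most $1/3$.

Take an outcome that is good in all three respects, and delete one variable from each short cycle. All proportions change by $o(1)$. We have obtained:

**Lemma 1.** *There are $C,\gamma>0$, depending only on $m,N,\eta$, such that for large $n$ one can choose $X$ with $Cn/2\le|X|\le Cn$ and the following properties:*

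*(a) the proportion of variables in any box is within $\eta$ of its volume;*

*(b) $G$ has no cycle of length at most $L$;*

*(c) any $s\le\gamma n$ vertices of $G$ span at most $(1+\frac1{8L})s$ edges.*

### 3.3 Local consistency of the ray network

We show that the ray network on such a set $X$ survives a linear level of consistency.

Let $W$ be a set of vertices of $G$. A *placement* of $W$ is an instantiation $p$ of the variables in $W$ with the following property. Whenever $x,y\in W$ share a carrier $(j,a)\in W$, the vector $p(y)-p(x)$ lies in $\ell_j$, and it lies in the ray $\rho\subset\ell_j$ if $x\to_\rho y$. The placements of $W$ form a convex set, and they restrict to placements of subsets of $W$.

Let $f$ instantiate a set $Y$ of variables. We first prove:

> $(*)$ If $f$ extends to a placement of every $W\supseteq Y$ with $|W|\le12L|Y|$, then it does so for every $W\supseteq Y$ with $|W|\le\gamma n$.

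Suppose not, and let $W\supseteq Y$ be a smallest set to which $f$ does not extend. Degrees are taken in the subgraph induced by $W$.

*Step 1: every vertex of $W\setminus Y$ has degree at least two.* A carrier of degree at most one imposes nothing, and a variable of degree zero can be put anywhere. Suppose a variable $x\notin Y$ has exactly one carrier $(j,a)$ in $W$, and let $\rho$ be a ray of $\ell_j$. By minimality, $f$ extends to a placement of $W\setminus\{x\}$. The other variables of the carrier then lie on a line parallel to $\ell_j$. Among them, by transitivity, all $\to_\rho$-predecessors of $x$ lie strictly before all its successors. So $x$ can be inserted on that line, a contradiction.

*Step 2: $W\setminus Y$ contains no path of $L$ vertices of degree two.* Such a path would contain a subpath
$$y_0,c_1,y_1,\dots,c_{2N},y_{2N},$$
where the $y_i$ are variables and $c_i=(j_i,a_i)$. Consecutive indices $j_i$ differ, since a variable has only one carrier for each line.

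Remove the inner vertices of this subpath, and extend $f$ to the rest by minimality. To put them back we need only $p(y_i)-p(y_{i-1})\in A_i$ for each $i$. Here $A_i$ is the ray $\rho\subset\ell_{j_i}$ if $y_{i-1}\to_\rho y_i$, and is the whole line $\ell_{j_i}$ if there is no such arc. It therefore suffices to show that $A_1+\dots+A_{2N}=\mathbb R^2$.

The sum is a convex cone. If it is not the plane, it lies in a closed half-plane bounded by a line through the origin, and so does each $A_i$. If the boundary is not one of our lines, rotate it until it first becomes one. No $A_i$ leaves the half-plane in the process. Let the boundary be $\ell_j$.

A step with $j_i=j$ leaves the block number $b(\cdot)_j$ unchanged. For a step with $j_i\ne j$, the set $A_i$ must be a ray strictly on the chosen side of $\ell_j$. All these steps change $b(\cdot)_j$ strictly, and in the same sense. There are at least $N$ of them, which is impossible for a number in $[N]$.

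*Step 3: counting.* Let $E$ be the sum of $\deg v-2$ over the vertices of degree at least three. Step 1 and Lemma 1(c) give
$$E\le |W|/(4L)+2|Y|.$$
Let $Z$ consist of these vertices together with $Y$. Then $|Z|\le E+|Y|$, and the degrees in $Z$ sum to at most $3E+2|Y|$. By Step 2 and Lemma 1(b), each component of $W\setminus Z$ is a path of fewer than $L$ vertices, and it sends two edges to $Z$. Hence
$$|W|\le E+|Y|+\tfrac L2(3E+2|Y|)\le2L(E+|Y|)\le\tfrac12|W|+6L|Y|.$$
So $|W|\le12L|Y|$, contrary to the hypothesis. This proves $(*)$.

Now let $1\le k\le\gamma n/(36L)$. Let $\mathcal F$ consist of the instantiations $f$ of at most $k$ variables that extend to a placement of every $W\supseteq\operatorname{dom}f$ with $|W|\le\gamma n$. By $(*)$, the empty map belongs to $\mathcal F$. We check the conditions of Section 2.2 for $f\in\mathcal F$ with domain $Y$.

1. Given an arc within $Y$, add its carrier to $Y$. As $f$ is a placement of this set, it satisfies the constraint of the arc.
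2. Let $Y'\subseteq Y$, and let $W\supseteq Y'$ have at most $12Lk$ vertices. Then $f$ extends to a placement of $W\cup Y$, so $f|_{Y'}$ extends to one of $W$. By $(*)$, $f|_{Y'}\in\mathcal F$.
3. Let $|Y|<k$, and let $y\notin Y$ be a variable. For each $W\supseteq Y\cup\{y\}$ with $|W|\le12Lk$, let $K_W$ be the set of positions of $y$ in placements of $W$ that extend $f$. These are finitely many convex subsets of the plane. Any three have a common point, because the union of three such sets $W$ has at most $\gamma n$ vertices. By Helly's theorem, all the $K_W$ have a common point. By $(*)$, putting $y$ there gives a member of $\mathcal F$.

Since $|X|\le Cn$, we conclude:

**Lemma 2.** *The ray network survives $k$-consistency for all $k\le c|X|$, where $c=\gamma/(36LC)$.*

### 3.4 Instantiations of a large grid

We next show that a large grid, however it is drawn in general position, has a subgrid that is essentially laid out along one direction.

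Call $j$ a *leading coordinate* of a real function $\phi$ on a grid if $b_j<b'_j$ always implies $\phi(b)<\phi(b')$, or always implies $\phi(b)>\phi(b')$. This property passes to subgrids. We use the following theorem [7, Theorem 1].

> For all $m,s$ there is $N$ such that every injective $\phi:[N]^m\to\mathbb R$ orders some subgrid $I_1\times\dots\times I_m$, with all $|I_i|=s$, lexicographically, up to permuting and reversing coordinates.

In particular, $\phi$ has a leading coordinate on that subgrid.

Fix $M\ge3$ and a set $F$ of $M$ linear forms on the plane whose kernels are spaced at angles $\pi/M$. Two distinct forms $\alpha,\alpha'\in F$ define a norm $|\alpha(v)|+|\alpha'(v)|$. Let $\kappa$ bound the ratio of any two of these norms, and take an integer $s\ge13$ with $s>\kappa+3$.

Let $q:[N]^m\to\mathbb R^2$ be such that $\alpha\circ q$ is injective for every $\alpha\in F$. If $N$ is large enough in terms of $m$ and $F$, then $M$ applications of the theorem give a subgrid, which we identify with $[s]^m$, on which each $\alpha\circ q$ has a leading coordinate. Change the signs of the forms so that each increases with its leading coordinate.

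*No three forms have three different leading coordinates.* Three of the forms satisfy a relation $\sum c_i\alpha_i=0$ with all $c_i\ne0$. If their leading coordinates were different, we could choose $b,b'$ making all three terms $c_i\alpha_i(q(b')-q(b))$ positive.

*No two coordinates each lead two forms.* Suppose that coordinates $1$ and $2$ do, and let $\|\cdot\|_{(1)}$ and $\|\cdot\|_{(2)}$ be the norms of the two pairs of forms. Fix all other coordinates, and put
$$d_1=\min_{i,i'}\|q(s,i')-q(1,i)\|_{(1)},\qquad d_2=\min_{i,i'}\|q(i',s)-q(i,1)\|_{(2)} .$$
Both are positive. Join a pair attaining $d_1$ through the grid points $(2,1),(3,s),(4,1),\dots$, whose first coordinates run from $2$ to $s-1$. The first norm is additive along this sequence, since both of its forms increase. Each of the $s-3$ inner steps has second norm at least $d_2$. Thus $d_1\ge(s-3)d_2/\kappa>d_2$. By symmetry $d_2>d_1$, a contradiction.

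So all the forms, with at most one exception, have the same leading coordinate.

**Lemma 3.** *There is $N=N(m,F)$ with the following property. For every $q$ as above, there are a subgrid of side $13$, an index $j$, and a set $F'$ obtained from $F$ by changing signs and omitting at most one form, such that on the subgrid*
$$b_j<b'_j\ \Longrightarrow\ \alpha(q(b))<\alpha(q(b'))\quad\text{for all }\alpha\in F'.$$

### 3.5 Instantiations of the ray network

We now transfer Lemma 3 to the ray network. Given $\delta>0$, choose $M\ge3$ with $2\pi/M\le\delta$, and take $F$ and $N$ from Section 3.4. Put
$$Q=16MN^{3m},\qquad T=2^{N^mQ^M},\qquad \eta=\frac1{8N^{2m}T^m}.$$
Take $X$ from Lemma 1, with $|X|\ge Q$. Let $p$ be an instantiation of $X$. We assume only that, for some ray $\rho_0$, the two ends of every $\rho_0$-arc receive distinct points.

*Colours and types.* Perturb $p$ to an instantiation $p'$ that makes each $\alpha\circ p'$, $\alpha\in F$, injective and preserves all strict inequalities between values of $\alpha\circ p$. For each $\alpha\in F$, sort $X$ by $\alpha\circ p'$ and cut it into $Q$ consecutive *slabs*, each of size at most $2|X|/Q$.

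The *colour* of a variable $x$ consists of $b(x)$ and its $M$ slab numbers. The *type* of a carrier is the set of colours of its variables. There are at most $T$ types.

*Choosing representatives.* Independently for each $(i,t)\in[m]\times[N]$, pick a uniform element $a$ of block $t$. Let $V_{i,t}$ be the set of all $a'$ in that block for which $(i,a')$ has the same type as $(i,a)$. For $b\in[N]^m$, put $D_b=\prod_iV_{i,b_i}$.

For fixed $b$, the box $D_b$ has at most $T^m$ possible values. They are disjoint, and a value $D$ occurs with probability $N^m\operatorname{vol}D$. So the probability that some $D_b$ has volume less than $2\eta$ is at most $2\eta N^{2m}T^m=1/4$.

If $\operatorname{vol}D_b\ge2\eta$, then by Lemma 1(a) the box contains at least $\frac12|X|\operatorname{vol}D_b$ variables. Choose one of them, $x^b$, uniformly and with fresh randomness. Otherwise leave $x^b$ undefined. Any given variable is chosen as $x^b$ with probability at most $2N^m/|X|$.

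If $b$ and $b'$ differ in every coordinate, then $x^b$ and $x^{b'}$ are independent. They therefore share a slab of a given form with probability at most $4N^m/Q$. Summing over pairs and forms gives at most $4MN^{3m}/Q=1/4$.

We can thus fix a choice in which all $x^b$ are defined, and in which $x^b$ and $x^{b'}$ share no slab whenever $b$ and $b'$ differ in every coordinate. The $x^b$ are distinct, since $b(x^b)=b$.

*Passing to a subgrid.* Apply Lemma 3 to $q(b)=p'(x^b)$, obtaining $j$ and $F'$. Re-index the subgrid by $\{-6,\dots,6\}^m$, preserving the order in each coordinate. Let $X_b$ be the set of variables with the same colour as $x^b$. Two facts hold on the subgrid.

**(i)** *If $\operatorname{sign}(b'-b)=\sigma(\rho)$, there is a $\rho$-arc from $X_b$ to $X_{b'}$.*

Let $\rho\subset\ell_i$, so that $b_i=b'_i$. The $i$-th carriers of $x^b$ and $x^{b'}$ then have the same type. Hence the $i$-th carrier of $x^b$ has a variable $y\in X_{b'}$. Colours record blocks, so $x^b\to_\rho y$.

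**(ii)** *If $b'_j\ge b_j+2$, $x\in X_b$ and $y\in X_{b'}$, then $\alpha(p(x))\le\alpha(p(y))$ for all $\alpha\in F'$.*

Choose $b''$ with $b''_j=b_j+1$ that differs from $b$ in every coordinate. In the order given by $\alpha\circ p'$, the variable $x^{b''}$ comes after $x^b$ and before $x^{b'}$, and it is not in the slab of $x^b$. So the whole slab of $x^b$ precedes that of $x^{b'}$. This gives $\alpha(p'(x))<\alpha(p'(y))$, and hence the weak inequality for $p$.

*The common direction.* Let $\Lambda=\{v:\alpha(v)\ge0\text{ for all }\alpha\in F'\}$. By Lemma 3, some vector satisfies all these inequalities strictly. So $\Lambda$ is one of the closed sectors cut out by the kernels of $F'$, and its aperture is at most $2\pi/M\le\delta$. Choose a unit vector $w\in\Lambda$.

Let $\rho$ be a ray in $H_{u_j}$, so that $\sigma(\rho)_j=1$. By (i), there is an arc $x\to_\rho y$ from $X_0$ to $X_{6\sigma(\rho)}$. By (ii), $p(y)-p(x)\in\Lambda$.

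It remains to see that this vector is not zero. Let $e_j$ be the $j$-th unit vector of the grid. By (i), there is a $\rho_0$-arc from some $x'\in X_{3e_j}$ to some $y'\in X_{3e_j+\sigma(\rho_0)}$. Both indices have $j$-th coordinate between $2$ and $4$. By (ii), for each $\alpha\in F'$ the values $\alpha(p(x'))$ and $\alpha(p(y'))$ lie between $\alpha(p(x))$ and $\alpha(p(y))$. As $F'$ contains two independent forms, $p(x)=p(y)$ would force $p(x')=p(y')$, which we have excluded.

**Lemma 4.** *With the parameters above, let $p$ be an instantiation that separates the ends of all $\rho_0$-arcs, for some ray $\rho_0$. Then there are an index $j$ and a unit vector $w$ such that every ray $\rho\subset H_{u_j}$ has an arc $x\to_\rho y$ for which $p(y)-p(x)$ is nonzero and within angle $\delta$ of $w$.*

### 3.6 The error of $k$-consistency

Let $\Gamma$ be a language, and let $0\le\varepsilon<\omega(\Gamma)$. Choose $\delta>0$ with $\varepsilon+\delta<\omega(\Gamma)$. By Definition 2, for every pair $(u,w)$ of unit vectors there are a relation $R\in\Gamma$ and a ray $\rho\subseteq R$ with
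$$\rho\subset H_u\qquad\text{and}\qquad\operatorname{dev}(w,R)>\varepsilon+\delta. \tag{1}$$
For fixed $(\rho,R)$, condition (1) is open in $(u,w)$. By compactness, a finite list of pairs $(\rho,R)$ serves for all $(u,w)$. Add to the list a pair $(\rho_0,R_0)$ with $R_0\in\Gamma$ strict and $\rho_0\subseteq R_0$.

Choose $m\ge2$ lines containing all the listed rays, and build the ray network with the parameters of Section 3.5. Let $P$ have the same variables, and the constraint $R(y,x)$ for each listed pair $(\rho,R)$ and each arc $x\to_\rho y$. Every constraint of $P$ weakens a constraint of the ray network, so Lemma 2 applies to $P$.

An instantiation of $P$ with finite error separates the ends of all $\rho_0$-arcs, because $R_0$ is strict. Take $j$ and $w$ from Lemma 4, and a listed pair $(\rho,R)$ satisfying (1) for $(u_j,w)$. Some constraint with relation $R$ is drawn within $\delta$ of $w$, and so its deviation exceeds $\varepsilon$. Together with Theorem 1, this proves the main result.

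**Theorem 2.** *Let $\Gamma$ be a language and $0\le\varepsilon<\omega(\Gamma)$. There are $c>0$ and networks $P$ over $\Gamma$, with arbitrarily large numbers $\nu$ of variables, that survive $k$-consistency for all $k\le c\nu$ and have $\operatorname{err}(P)\ge\varepsilon$.*

*Consequently, for every language $\Gamma$ and every $k\ge3$,*
$$\sup\{\operatorname{err}(P):P\text{ over }\Gamma\text{ survives }k\text{-consistency}\}=\omega(\Gamma),$$
*and the same equality holds for path consistency.*

The linear order of growth is best possible, since a network on $\nu$ variables that survives $\nu$-consistency has a solution.

### 3.7 The error of the cardinal direction calculi

Let $m\ge2$ lines through the origin have their rays at angles $\dots<\theta_0<\theta_1<\cdots$, with $\theta_{i+m}=\theta_i+\pi$. Let $S_i$ be the open sector between $\theta_i$ and $\theta_{i+1}$. The *cells* are these sectors, these rays, and $\{0\}$. Put
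$$g=\max_i\,(\theta_{i+1}-\theta_{i-1}),$$
the largest aperture of two adjacent sectors taken together.

Call a language a *sector calculus* on these lines if its relations are unions of cells and if, for each $i$, it contains a strict relation $R_i$ with $S_i\subseteq R_i\subseteq\overline{S_i}$. This covers the Star calculi and both of Frank's calculi, with or without disjunctions.

To bound $\omega$ from above, let $i$ attain $g$, and take the half-plane of directions $(\theta_i,\theta_i+\pi)$. Every cell that meets it has, in its closure, a direction from the arc $[\theta_{i+1},\theta_{i+m-1}]$. This arc has length $\pi-g$. Taking its midpoint as $w$ gives $\omega\le(\pi-g)/2$.

Conversely, consider a half-plane $(\varphi,\varphi+\pi)$, where $\theta_i\le\varphi<\theta_{i+1}$. It meets both $R_i$ and $R_{i+m-1}$, whose angular distance is at least $\pi-g$. Every $w$ deviates from one of them by at least $(\pi-g)/2$.

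In the full SCSP language, each half-plane contains arbitrarily narrow open cones next to both of its boundary rays. The same argument then gives $\omega=\pi/2$.

**Theorem 3.** *For a sector calculus, the worst-case error of path consistency, and of $k$-consistency for each $k\ge3$, is $(\pi-g)/2$. For unrestricted SCSPs, even with basic constraints only, it is $\pi/2$.*

| Language | Worst-case error |
|---|---|
| Projection-based calculus | $0^\circ$ |
| Six equal sectors | $30^\circ$ |
| Cone-shaped calculus (eight equal sectors) | $45^\circ$ |
| $2m$ equal sectors, $m\ge2$ | $90^\circ-180^\circ/m$ |
| All SCSP constraints | $90^\circ$ |

### 3.8 Path-consistent scenarios with large error

The networks of Theorem 2 are very large and leave pairs unconstrained. For path consistency in a sector calculus, we can give explicit examples with one sector on every pair. We glue two half-planes along their boundary by a strongly distorting map. The construction is in the spirit of Moulton's plane [13], and the obstruction is a discrete form of the Beurling–Ahlfors quasisymmetry condition [3].

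Keep the notation of Section 3.7, with $m\ge3$, and let $0\le\varepsilon<(\pi-g)/2$. Put
$$\tau=\cos(g/2+\varepsilon)>0,\qquad t=\lfloor3\tau^{-m-1}\rfloor+1 .$$
Rotate the plane so that $\theta_0<0<\theta_1$. For $j\in[m]$, put $h_j(v)=v_1-v_2\cot\theta_j$. On $S_i$, $0\le i\le m$, the form $h_j$ is negative for $j\le i$ and positive for $j>i$. Thus the $2m$ sectors correspond exactly to the vectors in $\{-,+\}^m$ with at most one change of sign.

*The upper half.* We construct points $c_0<c_1<\dots<c_t$ on the horizontal axis. For each $1\le s<t$, we also construct points $z_{s,1},\dots,z_{s,m-1}$ above the axis. With $z_{s,m}=c_0$ and $z_{s,0}=c_{s+1}$, we require
$$z_{s,i}-c_s\in S_i,\qquad z_{s,i-1}-z_{s,i}\in S_{i-1}\qquad(1\le i\le m). \tag{2}$$
Start with any $c_0<c_1$. Given $c_0,\dots,c_s$, we have $c_0-c_s\in S_m$. Choose $z_{s,m-1},\dots,z_{s,0}$ in turn, each far enough along a ray from $c_s$ inside its sector, and the last along the axis. Then (2) holds. Generic choices make each $h_j$ injective on the resulting set $U$.

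*Gluing.* The variables are the points of $U$ and those of a separate copy $-U$, with $-c_{t-s}$ identified with $c_s$ for each $s$. There are at most $2mt$ of them. Take an increasing bijection $\psi$ of $\mathbb R$ with $\psi(-c_{t-s})=c_s$ for all $s$. Define $\hat h_j=h_j$ on $U$, and $\hat h_j=\psi\circ h_j$ on $-U$. A generic choice of $\psi$ makes each $\hat h_j$ injective.

For distinct variables $x,y$, the sequence $(\hat h_j(x)-\hat h_j(y))_j$ changes sign at most once. Within $U$ or within $-U$, its signs are those of the sector that actually contains $x-y$. If $x$ is above the axis and $y$ below, then $\hat h_j(x)$ increases with $j$ while $\hat h_j(y)$ decreases. Let $B_{xy}$ be the sector with these signs, and constrain $(x,y)$ by the corresponding relation $R_i$.

*Path consistency.* The sum of two opposite sectors is the plane. The sum of any other two is an open convex cone bounded by lines on which their signs agree. In both cases, the sum contains every sector that has the common sign at each index where the two agree. If $\hat h_j(x)-\hat h_j(y)$ and $\hat h_j(y)-\hat h_j(z)$ have the same sign, then so does their sum. Hence $B_{xz}\subseteq B_{xy}+B_{yz}$.

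*The error.* Suppose that $p$ has error at most $\varepsilon$. If two nonzero vectors $v,v'$ deviate by at most $\varepsilon$ from $S_{i-1}\cup S_i$, both lie within $g/2+\varepsilon$ of its bisector. Therefore $\tau|v|\le|v+v'|$. Apply this to the pairs of constraints in (2), for $i=m,\dots,1$. With $\Delta_s=|p(c_{s+1})-p(c_s)|>0$, we get
$$|p(c_s)-p(c_0)|\le\tau^{-m}\Delta_s\qquad(0\le s<t).$$
The copy $-U$ likewise gives $|p(c_t)-p(c_{s+1})|\le\tau^{-m}\Delta_s$. On the other hand, all the vectors $p(c_{s+1})-p(c_s)$ lie within $g/2+\varepsilon$ of the bisector of $S_0$. So
$$\tau\,t\,\min_s\Delta_s\le|p(c_t)-p(c_0)|\le3\tau^{-m}\min_s\Delta_s ,$$
which contradicts the choice of $t$.

**Theorem 4.** *Let $\Gamma$ be a sector calculus on $m\ge3$ lines, let $0\le\varepsilon<(\pi-g)/2$, and put $\tau=\cos(g/2+\varepsilon)$. There is a network over $\Gamma$ with at most $2m(3\tau^{-m-1}+1)$ variables, and a single sector on every pair, that survives path consistency and has no instantiation of error at most $\varepsilon$.*

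For the cone-shaped calculus, an error of $\pi/4-\delta$ is thus forced by a path-consistent scenario with $O(\delta^{-5})$ variables.

## 4 Summary

We have determined how far from a solution a locally consistent network of planar directions can be. For every language with a strict relation, the worst-case error is the collinear error $\omega(\Gamma)$. Path consistency followed by two topological sorts comes arbitrarily close to this guarantee, and no sublinear level of consistency improves it. In the cone-shaped calculus the error is a whole sector. The numerical step of Isli's algorithm therefore cannot be replaced by a fixed level of consistency, even if every direction in that calculus may be off by $44^\circ$.

Three limits of these results should be noted. A network of error zero has arbitrarily accurate drawings, but we do not claim that it has an exact one. The constant $c$ of Theorem 2 comes from a Ramsey theorem and is extremely small. Finally, Theorem 4 concerns path consistency only. We do not know whether scenarios that survive higher levels of consistency can be equally far from a solution.
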